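# Sharp Offline Policy Evaluation and Optimization under Global Confounding without Mixing

Claude

*Autonomous unpublished manuscript*

## Abstract

A global confounder is a hidden trait that stays fixed along a trajectory and influences both the logged actions and the transitions. Existing guarantees for offline policy evaluation under such a confounder need trajectories that mix and can be clustered. This excludes episodes that end, for example in death or discharge. We determine the exact set of policy values compatible with the data, without mixing, separation, or knowledge of the number of confounder values. The data determine the model up to one ambiguity: how much the confounder knows about the irreversible transitions that the trajectory will take. With $U$ confounder values and $S$ states, a horizon of order $US$ is sufficient for this, and necessary in the worst case. For terminating episodes, the sharp bounds are the convex and concave envelopes of an explicit function of the exit distribution, and we estimate them at rate $n^{-1/2}$. Under sensitivity $1+\varepsilon$, the minimax error is $\Theta(\min\{H,\varepsilon H^2\})$, already with three states. Finally, for binary outcomes we find the exact level of confounding at which policy improvement can no longer be certified.

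## 1 Introduction

Offline reinforcement learning relies on logs of past decisions, and the people who made those decisions often knew things that the logs omit. A clinician may know about a chronic condition that changes both the choice of treatment and the response to it. Such a trait persists for the whole episode. Kausik et al. [2024] call it a *global confounder*. In their map of offline policy evaluation (OPE) under confounding, it is the one setting with a consistent estimator: cluster the trajectories by confounder, and evaluate the policy within each cluster.

Their guarantee needs $n$ trajectories of length $H\gtrsim t_{mix}\log n$. It also needs any two confounder values to differ at a state-action pair with positive stationary probability. Medical episodes, however, usually end, as they do in the sepsis simulator of Oberst and Sontag [2019]. All stationary mass then lies on terminal states, where the confounder has no effect, and the guarantee does not apply.

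Termination also changes what can be learned. A Markov chain conditioned on how it ends is again a time-homogeneous Markov chain. So a confounder that predicts the ending can be present while leaving no trace in the data. We prove that knowledge of this kind is the *only* thing that a global confounder can hide.

| Transition structure | What the confounder can hide | Consequence for OPE |
|---|---|---|
| Irreducible, any mixing time | Nothing | Point identification (Theorem 1), rate $n^{-1/2}$ at a fixed horizon (Theorem 6) |
| Terminating episodes | A signal about the last transition | Sharp bounds (Theorem 3), minimax error $\Theta(\min\{H,\varepsilon H^2\})$ (Theorem 4) |
| Arbitrary | Information about the irreversible transitions | Exact identified set once $H\ge(4U+1)S$ (Theorem 1), optimal in order (Theorem 2) |

*Table 1: OPE under a global confounder with $U$ values, in an MDP with $S$ states.*

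We pose the following questions about global confounders, in parallel with those of Kausik et al. [2024].

- Q.1. *Which values of a policy are compatible with the data, and how far apart can they be?*
- Q.2. *Can the value, or its sharp bounds, be estimated from trajectories of a fixed length?*
- Q.3. *When can the data certify an improvement over the behavior policy?*

**Paper Structure and Contributions.** Table 1 summarizes the results on OPE.

*General Transition Structures, Section 3:* Theorem 1 describes all models that generate the same data, and hence the identified set of every policy. Theorem 2 shows that its horizon requirement has the right order.

*Terminating Episodes, Section 4:* Theorem 3, our main result, gives a formula for the sharp bounds. Theorem 4 finds their worst-case width. Theorem 5 shows that for long episodes they stop depending on the sensitivity parameter and reduce to a small linear program. Theorem 6 gives finite-sample guarantees for a method that does no clustering.

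*Policy Improvement, Section 5:* Theorem 7 gives a necessary and sufficient condition for the data to refute optimality of the behavior policy. Section 6 solves an example in closed form.

**Related Work.** Bounds under memoryless confounding are developed by Kallus and Zhou [2020], Bruns-Smith [2021], Bruns-Smith and Zhou [2023], Kausik et al. [2024] and Alvarez and Ferrando [2026]. Bruns-Smith [2021] also shows that persistent confounders can do much more harm. Namkoong et al. [2020] treat confounding of one decision. Tan [2023] gives sharp bounds under general longitudinal confounding, in models that do not require the confounder to act in the same way at every visit to a state. We know of no earlier sharp bounds that use this property.

Clustering guarantees for mixtures of chains assume ergodicity [Kausik et al., 2023, Lee et al., 2026]. Methods for short trajectories assume rank conditions [Gupta et al., 2016, Spaeh and Tsourakakis, 2023]. That infinite trajectories determine a mixture of *recurrent* chains goes back to Diaconis and Freedman [1980].

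Several of our tools are classical. These include Doob transforms, the role of closed walks as their invariants [Conforti and Léonard, 2017], and moment arguments for finite mixtures [Lindsay, 1989, Rabani et al., 2014, Vandermeulen and Scott, 2019, Wu and Yang, 2020]. Optimizing over distributions with a given mean is the concavification of Aumann and Maschler [1995] and Kamenica and Gentzkow [2011]. Our contribution is to show that global confounding reduces exactly to such a problem, at a finite horizon, and to work out the consequences.

## 2 Setup and Assumptions

### 2.1 Background

There are $S$ states, at most $A$ actions per state, an initial state $s_0$, and known rewards $r(s,a)\in[0,1]$. An *edge* is a triple $(s,a,s')$. Each value of the confounder, which we call a *type*, has a stationary behavior policy and stationary transitions. We identify the type with its *chain*
$$x(s,a,s')=\pi_x(a\mid s)\,\mathbb P_x(s'\mid s,a).$$
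Rows of states that $x$ cannot reach from $s_0$ are set to zero, so a chain is determined by its trajectory law. The *support* of $x$ is the directed multigraph of edges with positive weight. The weight $x(\omega)$ of a walk $\omega$ is the product of its edge weights.

A *model* is a probability distribution $\Lambda$ on chains. It gives a walk $\omega$ from $s_0$ the probability $p_\Lambda(\omega)=\int x(\omega)\,d\Lambda(x)$. The data consist of $n$ independent trajectories with $H$ edges each.

The evaluation policy $\pi_e$ may depend on the observed history, but not on the type. Let $v(x)$ be its expected reward over $H$ steps under $\mathbb P_x$. The target is $V(\Lambda)=\int v\,d\Lambda$.

### 2.2 Assumptions on Confounding and Sensitivity

**Assumption 1 (Finite Global Confounder).** The true model $\Lambda$ has at most $U$ types.

**Assumption 2 (Sensitivity).** There are numbers $0<\underline\pi(a\mid s)\le\overline\pi(a\mid s)$ such that every type satisfies $\underline\pi(a\mid s)\le\pi_x(a\mid s)\le\overline\pi(a\mid s)$ at every state that it can reach.

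Assumption 2 makes $v(x)$ well defined. It covers plain overlap. It also covers the *odds-ratio model* of Tan [2006] used by Kausik et al. [2024]. In that model, the odds of $\pi_x(a\mid s)$ lie within a factor $\Gamma$ of the odds of the observed policy $\pi_{b,h}(a\mid s)>0$ at each step $h$. The limits $\underline\pi,\overline\pi$ are then functions of $\Gamma$ and the data distribution.

A model is *compatible* if it satisfies Assumption 2 and gives trajectories of length $H$ the same law as $\Lambda$. It need not satisfy Assumption 1, and may have a continuum of types. The *identified set* is
$$\mathcal I=\{V(\Lambda'):\Lambda'\text{ is compatible}\}.$$

## 3 OPE under General Transition Structures

We first make precise what a confounder can hide. An edge in the support of $x$ is *one-way* if it joins two different strongly connected components. The *itinerary* of an infinite trajectory is the list of one-way edges that it crosses. A chain has finitely many itineraries.

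Conditioning $x$ on an itinerary $\iota$ of positive probability gives another chain $x^\iota$ (Lemma 10). The *refinement* $\Lambda^*$ is the law of $x^\iota$ when $x\sim\Lambda$ and $\iota$ is the itinerary of a trajectory of $x$. It is the model in which the confounder knows the itinerary in advance, and it need not satisfy Assumption 2.

Under Assumption 1, $\Lambda^*$ has finitely many atoms $y_1,\dots,y_N$, with weight vector $\mu$. Let $\mathcal X$ be the set of chains $x$ that satisfy Assumption 2 and whose conditioned chains $x^\iota$ are all among the $y_i$. For $x\in\mathcal X$, let $\mu_i(x)$ be the probability under $x$ that $x^\iota=y_i$.

**Theorem 1 (Identified Set for Global Confounders).** *Under Assumptions 1 and 2, let $H\ge(4U+1)S$. A model $\Lambda'$ generates the same data as $\Lambda$ if and only if $\Lambda'^*=\Lambda^*$. Consequently,*
$$\mathcal I=\big\{t:(\mu,t)\in\operatorname{conv}\{(\mu(x),v(x)):x\in\mathcal X\}\big\},$$
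*and each point of $\mathcal I$ is attained with at most $N+1$ types. If no true type has a one-way edge, then $\Lambda$ is the only compatible model.*

The horizon in Theorem 1 involves no mixing time. This is consistent with the $\Omega(t_{mix})$ lower bound of Kausik et al. [2024], since in their example the states that matter cannot be reached within the horizon. The product $US$, on the other hand, is unavoidable.

**Theorem 2 (Necessity of $H=\Omega(US)$).** *Let $U\ge2$, $S\ge3$ and $2\le H\le(2U-2)(S-1)$. There are two models that generate the same data but give different values to a stationary policy. Each has $U$ irreducible types and satisfies the odds-ratio model with $\Gamma=4$.*

Both theorems are proved in Appendix B.

## 4 OPE under Terminating Episodes

We now treat episodes in which only termination is irreversible. A shorter horizon then suffices, and the identified set becomes explicit.

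**Assumption 3 (Communicating Episodes).** States are *live* or *terminal*, and $s_0$ is live. A terminal state has one action and is absorbing in every model. In the support of each true type, every reachable live state is within $D$ steps of $s_0$ in both directions.

An *exit* is an edge from a live state to a terminal state. Let $Z$ be the exit taken by a trajectory, with $Z=\infty$ if there is none. Assumption 3 allows chains with no exits, so it includes irreducible chains.

Let $x$ satisfy Assumption 3, and let $m_x$ be the law of $Z$ under $x$. For a distribution $m$ on the support of $m_x$, put
$$g_m(z)=\frac{m(z)}{m_x(z)},\qquad g_m(s)=\mathbb E_x[g_m(Z)\mid s],\qquad g_m(s,a)=\mathbb E_x[g_m(Z)\mid s,a].$$
Then $g_m(s_0)=1$. Also $g_m(s)>0$ at every reachable live state, because such a state can return to $s_0$. The Doob transform $x^m$ is given on edges between live states, and on exits $z$ from $s$, by
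$$x^m(s,a,s')=x(s,a,s')\frac{g_m(s')}{g_m(s)},\qquad x^m(z)=x(z)\frac{g_m(z)}{g_m(s)}.$$
For a complete episode $\omega z$, the factors telescope:
$$x^m(\omega z)=x(\omega z)\,\frac{m(z)}{m_x(z)}.\tag{1}$$
Thus $x^m$ changes the law of the exit to $m$ and preserves the law of the episode given its exit.

The behavior policy of $x^m$ is $\pi_x(a\mid s)g_m(s,a)/g_m(s)$. So $x^m$ satisfies Assumption 2 exactly when $m$ lies in the polytope
$$\mathcal P(x)=\big\{m:\ \underline\pi(a\mid s)g_m(s)\le\pi_x(a\mid s)g_m(s,a)\le\overline\pi(a\mid s)g_m(s)\big\},$$
where the constraints range over reachable live states and their actions. We say that $x$ has *slack* if it satisfies Assumption 2 strictly at every reachable state with more than one action.

Put two true types in the same *class* if they give the same weight to every closed walk at $s_0$. Let there be $K\le U$ classes, with probabilities $w_1,\dots,w_K$.

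**Theorem 3 (Sharp Bounds).** *Under Assumptions 1–3, let $H\ge2K(2D+1)$.*

*(a) The mixture of the true types in class $k$ has the trajectory law of a single chain $x_k$, which satisfies Assumptions 2 and 3. Write $m_k$ for its exit law.*

*(b) A model is compatible if and only if it has the following form. Draw $k$ with probability $w_k$, draw $M\in\mathcal P(x_k)$ from any distribution with mean $m_k$, and use the type $x_k^M$.*

*(c) Let $\underline v_k$ and $\overline v_k$ be the convex and concave envelopes of $v_k(m):=v(x_k^m)$ on $\mathcal P(x_k)$. Then*
$$\mathcal I=\Big[\sum_{k=1}^Kw_k\,\underline v_k(m_k),\ \ \sum_{k=1}^Kw_k\,\overline v_k(m_k)\Big].\tag{2}$$

*(d) If every $x_k$ has slack, the value is point identified if and only if every $v_k$ is affine.*

The proof is in Appendix C. Part (b) says that a compatible confounder consists of an identifiable class and a signal about the exit. Even perfect clustering into classes would only return $\sum_kw_kv(x_k)$. This is the point of (2) at which the signal is uninformative.

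### 4.1 Width of the Sharp Bounds

Let $R(H,\varepsilon)$ be the smallest worst-case error of an estimator that knows the data distribution exactly. The worst case is over finite MDPs, evaluation policies and global confounders obeying the odds-ratio model with $\Gamma=1+\varepsilon$.

**Theorem 4 (Minimax Error for Global Confounders).** *For $H\ge2$ and $\varepsilon>0$,*
$$\tfrac1{1728}\min\{H,\varepsilon H^2\}\le R(H,\varepsilon)\le2\min\{H,\varepsilon H^2\}.$$
*The lower bound uses three states, two actions and two types, and its data are exactly Markov.*

Sensitivity $1+1/H$ can therefore cause an error of order $H$. The next result describes this effect for general MDPs in which termination is rare.

For each $H$, let the data follow a single chain $x_H$. Suppose that its exits form a fixed set $\mathcal Z$, with $x_H(z)=\lambda_z/H$ and $\lambda_z>0$. Suppose that its weights between live states converge to an irreducible chain $x_\infty$ with positive action probabilities. Let $\pi_e$ be stationary and induce an irreducible chain under $\mathbb P_{x_\infty}$. Write $d^b$ and $d^e$ for the stationary distributions of the two policies in this limiting MDP.

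Let rewards vanish at live states. For an exit $z$, let $(s_z,a_z)$ be its state and action, and let $r_z$ be the reward of its terminal state. Define
$$\bar\lambda=\sum_zd^b(s_z)\lambda_z,\qquad m_\infty(z)=\frac{d^b(s_z)\lambda_z}{\bar\lambda},\qquad\kappa_z=\bar\lambda\,\frac{d^e(s_z,a_z)}{d^b(s_z,a_z)},$$
$$F(m)=\Big(\sum_z\kappa_zr_zm(z)\Big)\int_0^1(1-t)\exp(-t\langle\kappa,m\rangle)\,dt.$$

**Theorem 5 (Long Episodes).** *Under the odds-ratio model with any fixed $\Gamma>1$, the endpoints of $\mathcal I/H$ converge to the convex and concave envelopes of $F$ on the whole simplex, evaluated at $m_\infty$. These limits do not depend on $\Gamma$. A linear program with $|\mathcal Z|$ equality constraints and $O(|\mathcal Z|^2/\xi)$ variables computes each limit to within $O(\xi(1+\|\kappa\|_\infty)^2)$.*

Theorems 4 and 5 are proved in Appendix D.

### 4.2 Moment-Based OPE

Short trajectories cannot be classified reliably. We instead give them signed weights that isolate one class in expectation. An *excursion* is a closed walk at $s_0$ that visits $s_0$ only at its two ends.

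**Assumption 4 (Separating Statistic).** We are given $L\ge2D+1$ and a function $\phi$ from excursions to $[0,1]$ that vanishes on excursions longer than $L$. The numbers $t_k=\sum_\gamma x_k(\gamma)\phi(\gamma)$ differ pairwise by at least $\Delta\in(0,1]$.

Such a statistic always exists. By Lemma 8, any two classes differ on some excursion of length at most $L$, say by at least $\Delta_0$. Give $\phi$ independent uniform values on these short excursions. Each $t_k-t_l$ then has density at most $1/\Delta_0$, so $\Delta=\delta\Delta_0/K^2$ works with probability at least $1-\delta$.

**Algorithm 1: Moment-Based OPE**

1. **input:** number of classes $K$, statistic $\phi$, window $L$, evaluation policy $\pi_e$.
2. For each trajectory, let $\Phi_j$ be the product of $\phi$ over its first $j$ excursions. Set $\Phi_0=1$, and set $\Phi_j=0$ if there are fewer than $j$ excursions. Let $Y_j$ be the empirical distribution of the $L$ edges that follow the first $j$ excursions.
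3. Fit a distribution on $[0,1]$ with at most $K$ atoms $\hat t_k$, whose first $2K-1$ moments are closest in maximum norm to the sample means of $\Phi_1,\dots,\Phi_{2K-1}$.
4. Expand $\hat f_k(t)=\prod_{l\ne k}\frac{t-\hat t_l}{\hat t_k-\hat t_l}=\sum_{j<K}f_{kj}t^j$. Let $\hat W_k$ be the entrywise positive part of the sample mean of $\sum_jf_{kj}\Phi_jY_j$.
5. Set $\hat w_k=\|\hat W_k\|_1$. Normalize the live rows of $\hat W_k$ to get $\hat x_k$, using arbitrary transitions at pairs $(s,a)$ of zero mass.
6. **return:** $\hat V=\sum_k\hat w_kv(\hat x_k)$.

Step 3 is the denoised method of moments of Wu and Yang [2020], which solves a semidefinite program and applies Gauss quadrature.

Let $d_k$ be the expected empirical distribution of the first $L$ edges under $x_k$. Let $d_k^{\pi_e}(s,a)$ be the expected fraction of the $H$ steps that $\pi_e$ spends at $(s,a)$ under $\mathbb P_{x_k}$. Choose $C\ge1$ with $d_k^{\pi_e}(s,a)\le Cd_k(s,a)$ for all $k$, live $s$, and $a$.

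**Theorem 6 (Sample Complexity at a Fixed Horizon).** *Under Assumptions 1–4, let $H\ge2KL$ and $\eta=\sqrt{S^2A/n}+\sqrt{2\log(3K/\delta)/n}$.*

*(a) If $\eta<16^{-K}\Delta^{2K-1}\min_kw_k$, then with probability at least $1-\delta$,*
$$\Big|\hat V-\sum_kw_kv(x_k)\Big|\le2K^316^K\Delta^{3-3K}\,CH^2\eta.$$
*The sum is the true value if each class contains one true type. This is automatic when there are no exits.*

*(b) Suppose that every $x_k$ has slack, and that $\underline\pi,\overline\pi$ are known or estimated at rate $n^{-1/2}$. Set the entries of $\hat W_k$ below $n^{-1/4}$ to zero, and substitute the resulting $(\hat w_k,\hat x_k)$ into (2). For a fixed instance, both endpoints have error $O_P(n^{-1/2})$, uniformly over evaluation policies.*

The proof is in Appendix E. The horizon here grows with neither $n$ nor $t_{mix}$. In exchange, the bound is exponential in $K$, while that of Kausik et al. [2024] is polynomial when trajectories are long enough to cluster.

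## 5 Policy Optimization under Global Confounding

By Theorem 6(b), maximizing the estimated lower bound gives a policy whose worst-case value is within $O_P(n^{-1/2})$ of the best possible. We now ask whether any policy can be guaranteed to beat the behavior policy.

Suppose that there are two terminal states, $+$ and $-$, and that every $x_k$ can reach both. The objective is the probability of eventually reaching $+$. Let $V_k(s)$ and $Q_k(s,a)$ be this probability under $x_k$, given $s$ or $(s,a)$. The action probabilities given the eventual outcome are
$$\pi_k^+(a\mid s)=\pi_{x_k}(a\mid s)\frac{Q_k(s,a)}{V_k(s)},\qquad\pi_k^-(a\mid s)=\pi_{x_k}(a\mid s)\frac{1-Q_k(s,a)}{1-V_k(s)}.$$

**Theorem 7 (Threshold for Policy Improvement).** *Assume the conditions of Theorem 3.*

*(a) The following are equivalent.*

- *In some compatible model, no policy beats the behavior policy, even among policies that see the confounder.*
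- *Every $\pi_k^+$ and $\pi_k^-$ satisfies the limits in Assumption 2.*

*(b) Suppose that $K=1$, that live states have two actions, and that the odds-ratio model holds. Then the conditions in (a) hold if and only if*
$$\Gamma\ge\Gamma^*:=\max_{s,\ a\ne a'}\max\Big\{\frac{Q_1(s,a)}{Q_1(s,a')},\ \frac{1-Q_1(s,a')}{1-Q_1(s,a)}\Big\},$$
*where $s$ ranges over reachable live states. If $\Gamma<\Gamma^*$, take a maximizing $(s,a)$. Playing $a$ at the first visit to $s$, and deferring to the behavior policy otherwise, is a strict improvement in every compatible model.*

We prove this in Appendix F. It is a sequential form of the condition of Cornfield et al. [1959]. The apparent gain of a new policy accumulates over many decisions, but $\Gamma^*$ is the largest risk ratio of a *single* decision. One binary confounder of that strength explains away the gains of all policies at once.

## 6 Numerical Example

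Take one live state and two actions, each logged with probability $1/2$. After either action, the episode ends with probability $q$. An ending after action 1 is $+$ or $-$ with equal probability, and an ending after action 2 is always $-$. The exits $(1,+),(1,-),(2,-)$ have probabilities $1/4,1/4,1/2$.

The behavior policy succeeds with probability $1/4$. Let $\pi_e$ always play action 1. Without confounding, it succeeds with probability $1/2$.

**Sharp Bounds.** By Theorem 3(b), a compatible type has exit weights $qm(z)$ and unchanged loop weights. Put $b=m(1,+)+m(1,-)$. The type plays action 1 with probability $\frac12+q(b-\frac12)$. So the odds-ratio model says that
$$|2b-1|\le\xi:=\min\Big\{1,\frac{\Gamma-1}{q(\Gamma+1)}\Big\}.$$
Let $\rho$ be the type's success probability under $\pi_e$. Then $\mathbb E[\rho b]=\mathbb E[(1-\rho)b]=1/4$. Since $b\le(1+\xi)/2$, both $\mathbb E\rho$ and $1-\mathbb E\rho$ are at least $1/(2+2\xi)$.

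For $|t|\le1/2$, define a two-type model $\Lambda_t$. With probability $(1\pm t)/2$, the exit law puts mass $b_\pm=\frac1{2(1\pm t)}$ on $(1,\pm)$ and the rest on $(2,-)$. This model generates the same data and gives $\pi_e$ success probability $(1+t)/2$. It is compatible when $|t|\le\xi/(1+\xi)$. The sharp interval is therefore $\frac12\pm\frac{\xi}{2(1+\xi)}$.

**Comparison with Memoryless Confounders.** Under a memoryless confounder, each exit probability under action 1 is its observed value times a factor in $[\frac{1+1/\Gamma}2,\frac{1+\Gamma}2]$. The success probability then lies in $[\frac1{1+\Gamma},\frac\Gamma{1+\Gamma}]$.

| $\Gamma$ | Memoryless bound | Sharp interval, global confounder |
|---|---|---|
| $1.01$ | $[0.498,\ 0.502]$ | $[0.400,\ 0.600]$ |
| $1.02$ | $[0.495,\ 0.505]$ | $[0.334,\ 0.666]$ |
| $\Gamma^*=\frac{1+q}{1-q}\approx1.041$ | $[0.490,\ 0.510]$ | $[0.250,\ 0.750]$ |

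*Table 2: Success probability of $\pi_e$ for episodes of mean length $1/q=50$.*

The memoryless analysis certifies improvement for all $\Gamma<3$. A global confounder removes the certificate at $\Gamma\approx1.04$. The data are Markov in both cases, so no test can tell which analysis applies.

## 7 Conclusion and Future Work

We have characterized OPE under global confounding without mixing or separation. Repeated visits identify the model up to the confounder's knowledge of irreversible transitions. That knowledge accounts for the whole identified set, and it can matter at very small sensitivity.

Several problems remain. Outside the regime of Theorem 5, computing (2) by discretization takes time exponential in the number of exits, and we do not know the true complexity. We have not found the optimal dependence on $K$ and $\Delta$ in Theorem 6, or confidence intervals that adapt to an unknown $K$. Our proofs also use exact returns to a state, so continuous state spaces will need further assumptions.

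## A Preliminary Lemmas

Throughout the appendices, a *component* is a strongly connected component.

**Lemma 8 (Closed Walks).** *Let $x,x'$ be chains, and let $B$ be the component of a state $o$ in the support of $x$. Suppose that for each $s\in B$ this support contains a walk $\alpha_s$ from $o$ to $s$ and a walk $\beta_s$ back, both of length at most $D$, and both empty if $s=o$. If $x$ and $x'$ agree on closed walks at $o$ of length at most $2D+1$, then $g(s)=x'(\alpha_s)/x(\alpha_s)$ is positive and*
$$x'(s,a,s')=x(s,a,s')\,g(s')/g(s)\qquad\text{for }s,s'\in B.\tag{3}$$
*If the distance bound also holds for $x'$, as it always does with $D=S-1$, then $x$ and $x'$ agree on all closed walks at $o$.*

*Proof.* Since $x'(\alpha_s\beta_s)=x(\alpha_s\beta_s)>0$, we have $g(s)>0$ and $x'(\beta_s)=x(\beta_s)/g(s)$. For $e=(s,a,s')$, the equality $x'(\alpha_se\beta_{s'})=x(\alpha_se\beta_{s'})$ now gives (3). A closed walk at $o$ with positive $x$-weight stays in $B$, so it has the same $x'$-weight by (3). Exchanging $x$ and $x'$ proves the last claim. ∎

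**Lemma 9 (Atoms).** *Let $\nu,\nu'$ be finite nonnegative measures on $[0,1]^J$ with the same moments of degree at most $2K$. If $\nu$ is supported on at most $K$ points, then $\nu=\nu'$.*

*Proof.* Let $c_k$ be these points. The polynomial $\prod_k\|c-c_k\|^2$ has integral zero under both measures, so $\nu'$ is also supported on them. The polynomial
$$f_k(c)=\prod_{l\ne k}\frac{\langle c-c_l,\,c_k-c_l\rangle}{\|c_k-c_l\|^2}\tag{4}$$
equals $1$ at $c_k$ and $0$ at the other points. Integrating it shows that the masses agree. ∎

Call a graph a *string* if it consists of components $B_0\ni s_0,B_1,\dots,B_j$, one edge from each $B_{i-1}$ to $B_i$, and no other edges between components. A single walk from $s_0$ can use every edge of a string.

**Lemma 10 (Conditioning on the Itinerary).** *Conditioned on an itinerary $\iota$ of positive probability, the trajectory of $x$ has the law of a chain $x^\iota$ whose support is a string with one-way edges $\iota$.*

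*Proof.* Let $\iota=(e_1,\dots,e_j)$ pass through components $B_0,\dots,B_j$, entering $B_i$ at $b_i$, with $b_0=s_0$. The component $B_j$ is closed, since otherwise it would be left almost surely. For $s\in B_i$ with $i<j$, let $g(s)>0$ be the probability of leaving $B_i$ through $e_{i+1}$ when started from $s$. Put $g=1$ on $B_j$.

Give each edge $(s,a,s')$ inside some $B_i$ the weight $x(s,a,s')g(s')/g(s)$. Give $e_i$, with tail $s$, the weight $x(e_i)/g(s)$. Give all other edges weight zero. The rows sum to one by first-step analysis, so this defines a chain $x^\iota$.

Suppose that a walk $\omega$ has crossed exactly the one-way edges $e_1,\dots,e_i$ and ends at $s$. Under $x$, the probability of $\omega$ together with $\iota$ is $x(\omega)g(s)\prod_{l>i}g(b_l)$. The probability of $\iota$ is $\prod_lg(b_l)$. Their ratio equals $x^\iota(\omega)$ by telescoping. ∎

## B General Transition Structures

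### B.1 Proof of Theorem 1

**Step 1: Trajectories of length $H$ determine the law of longer ones.** Suppose that $p_{\Lambda'}=p_\Lambda$ on walks of length $H$, and hence on shorter walks.

Fix a self-avoiding walk $\omega_0$ from $s_0$. Let $c(x)$ list the weights of all closed walks of length at most $2S-1$ based at states of $\omega_0$. Multiply $x(\omega_0)$ by a monomial in $c(x)$ of degree at most $2U$. The result is the weight of a walk from $s_0$, obtained by inserting the corresponding closed walks into $\omega_0$. Its length is at most $S-1+2U(2S-1)\le H$.

So the images of $x(\omega_0)\,d\Lambda$ and $x(\omega_0)\,d\Lambda'$ under $c$ have the same moments up to degree $2U$. By Lemma 9 they are the same finitely supported measure.

Now let $\omega$ be any walk from $s_0$, and let $\omega_0$ be its loop erasure. Then $x(\omega)$ is $x(\omega_0)$ times a product of weights of closed walks based at states of $\omega_0$. By Lemma 8, this product depends on $x$ only through $c(x)$. Hence $p_{\Lambda'}(\omega)=p_\Lambda(\omega)$.

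**Step 2: The law of infinite trajectories determines the refinement.** By Lemma 10, a model and its refinement have the same trajectory law. This proves the "if" direction. For the converse, Step 1 shows that the signed measure $\sigma=\Lambda^*-\Lambda'^*$ satisfies $\int x(\omega)\,d\sigma=0$ for every walk $\omega$ from $s_0$.

For a string $G$, let $\sigma_G$ be the restriction of $\sigma$ to chains with support exactly $G$. If $\sigma\ne0$, choose $G$ maximal under inclusion with $\sigma_G\ne0$. Let $\omega_0$ be a walk in $G$ from $s_0$ that uses every edge. Let $c(x)$ now list the weights of the closed walks in $G$ of length at most $2S-1$.

Inserting any of these closed walks into $\omega_0$ gives a walk whose weight vanishes unless the support of $x$ contains $G$. By maximality, only $\sigma_G$ contributes to its integral. Therefore
$$\int x(\omega_0)\,f(c(x))\,d\sigma_G(x)=0\quad\text{for every polynomial }f.$$
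By the Stone–Weierstrass theorem, the image of $x(\omega_0)\,d\sigma_G$ under $c$ is zero.

We claim that $c$ is injective on chains with support $G$. Suppose that $c(x)=c(x')$. Then (3) holds on each component $B$ of $G$. Let $b$ be the tail of the edge leaving $B$, or any state of $B$ if there is no such edge. At each $s\in B\setminus\{b\}$, both rows sum to one inside $B$, so
$$g(s)=\sum_{a,s'}x(s,a,s')g(s').$$
The chain $x$ hits $b$ almost surely from every state of $B$. Optional stopping gives $g\equiv g(b)$ on $B$. Thus $x=x'$ inside $B$, and the row sum at $b$ determines the weight of the outgoing edge. This proves the claim.

A continuous injection between Borel subsets of Euclidean spaces maps Borel sets to Borel sets. It follows that $x(\omega_0)\,d\sigma_G=0$. Since $x(\omega_0)>0$ on chains with support $G$, we get $\sigma_G=0$, a contradiction.

**Step 3: The identified set.** By Steps 1 and 2, $\Lambda'$ is compatible exactly when it is concentrated on $\mathcal X$ and $\int\mu(x)\,d\Lambda'=\mu$. The mean of a bounded random vector lies in the convex hull of its range, which gives the formula for $\mathcal I$. The points $(\mu(x),v(x))$ lie in an affine space of dimension $N$, so Carathéodory's theorem gives the bound of $N+1$ types.

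If no true type has a one-way edge, then neither does any $y_i$. By Lemma 10, neither does any $x\in\mathcal X$. Every compatible model then satisfies $\Lambda'=\Lambda'^*=\Lambda^*=\Lambda$. ∎

### B.2 Proof of Theorem 2

From $s_0$, the process moves to a good state with reward $1$ or to a bad state. From either one, it returns to $s_0$ through a common deterministic corridor of $S-3$ states. All other rewards are zero. Away from $s_0$, the two actions are equally likely and have no effect.

Type $t\in[1/3,2/3]$ plays action 1 at $s_0$ with probability $t$. Action 1 leads to the good state with probability $1/(4t)$, and action 2 never does. All odds lie in $[1/2,2]$, so $\Gamma=4$ suffices.

The edge weights at $s_0$ are $1/4$, $t-1/4$ and $1-t$. A trajectory uses at most $2U-2$ of these edges. Its probability is thus a polynomial in $t$ of degree at most $2U-2$. The value of always playing action 1 is a positive multiple of $1/t$.

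Choose $t_1<\dots<t_{2U}$ and put $\sigma_i=1/\prod_{j\ne i}(t_i-t_j)$. These divided-difference weights alternate in sign and annihilate polynomials of degree at most $2U-2$. They also satisfy $\sum_i\sigma_i/t_i=-1/\prod_it_i\ne0$. Their positive and negative parts, after normalization, are the two models. ∎

## C Sharp Bounds, Proof of Theorem 3

Let $\Lambda'$ be any model that generates the same data as $\Lambda$. We allow $\Lambda'=\Lambda$.

**Isolating the classes.** Let $c(x)$ list the weights of closed walks at $s_0$ of length at most $2D+1$. By Lemma 8, $c$ takes exactly $K$ values $c_1,\dots,c_K$ on the true types, one per class. Moments of $c$ of degree at most $2K$ are probabilities of walks of length at most $H$. By Lemma 9, $\Lambda'$ gives the event $\{c(x)=c_k\}$ probability $w_k$.

Let $\Lambda_k$ and $\Lambda'_k$ be the two models conditioned on this event. With $f_k$ as in (4),
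$$w_k\,p_{\Lambda'_k}(\omega)=\int f_k(c(x))\,x(\omega)\,d\Lambda'(x).$$
If $\omega$ has length at most $D+1$, the right side is determined by the data. Hence
$$p_{\Lambda'_k}(\omega)=p_{\Lambda_k}(\omega)\quad\text{for walks from }s_0\text{ of length at most }D+1.\tag{5}$$

**Pooling a class.** Fix a true type $X$ in class $k$, and let $B$ be its set of reachable live states. This is the component of $s_0$, and it is the same for all true types in the class. By Lemma 8, every chain $x$ with $c(x)=c_k$ has a positive function $g_x$ on $B$, with $g_x(s_0)=1$, such that
$$x(s,a,s')=X(s,a,s')\,g_x(s')/g_x(s)\qquad\text{for }s,s'\in B.$$
For an edge $e$ from $s\in B$ to a state outside $B$, put $y_x(e)=g_x(s)x(e)$. If $\omega$ runs from $s_0$ to $s$ within $B$, then
$$x(\omega)=X(\omega)g_x(s),\qquad x(\omega e)=X(\omega)y_x(e).\tag{6}$$
The row sums of $x$ give
$$g_x(s)=\sum_{a,\,s'\in B}X(s,a,s')g_x(s')+\sum_{e\text{ leaving }B\text{ from }s}y_x(e).\tag{7}$$

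Apply (6) to a shortest walk from $s_0$ to $s$. By (5), the averages $\bar g$ and $\bar y$ of $g_x$ and $y_x$ are the same under $\Lambda_k$ and $\Lambda'_k$. True types leave $B$ only through exits, so $\bar y$ vanishes on all other edges. Moreover, $y_x(e)=0$ almost surely whenever $\bar y(e)=0$.

Define
$$x_k(s,a,s')=X(s,a,s')\,\frac{\bar g(s')}{\bar g(s)}\quad(s,s'\in B),\qquad x_k(z)=\frac{\bar y(z)}{\bar g(s)}\quad(z\text{ an exit from }s).$$
This is a chain because (7) is linear. It has the same support inside $B$ as $X$, so it satisfies Assumption 3. Averaging (6) shows that $\Lambda_k$ and $\Lambda'_k$ both have the trajectory law of $x_k$.

**Every type is a transform of the pooled chain.** Suppose first that $x_k$ has no exit. Then $X$ has none, and (7) makes $g_x$ harmonic for the irreducible chain $X$. So $g_x\equiv1$ and $x=x_k$ almost surely.

Suppose next that $x_k$ has an exit. Its probability of returning to $s_0$ is then less than one. Almost every $x$ under $\Lambda'_k$ has the same excursion weights, and hence the same return probability. So $B$ is not closed under $x$, and $x$ terminates almost surely.

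Put $M(z)=m_k(z)y_x(z)/\bar y(z)$ on the support of $m_k$. By (6),
$$x(\omega z)=x_k(\omega z)\,M(z)/m_k(z).$$
Summing over $\omega$ shows that $M$ is the exit law of $x$. Comparison with (1) gives $x=x_k^M$. The mean of $M$ is $m_k$ by its definition.

**Parts (a) and (b).** The chain $x_k^M$ satisfies Assumption 2 exactly when $M\in\mathcal P(x_k)$. This proves the "only if" direction of (b). Taking $\Lambda'=\Lambda$ and using convexity gives $m_k\in\mathcal P(x_k)$. So $x_k=x_k^{m_k}$ satisfies Assumption 2, which completes (a). Conversely, if $\mathbb EM=m_k$, then (1) shows that the mixture of the chains $x_k^M$ has the law of $x_k$.

**Parts (c) and (d).** The function $v_k$ is continuous on the compact set $\mathcal P(x_k)$, since all action probabilities there are at least $\underline\pi$. The convex hull of its graph is therefore compact. Its section above $m_k$ is both the interval $[\underline v_k(m_k),\overline v_k(m_k)]$ and the set of values $\mathbb Ev_k(M)$ with $\mathbb EM=m_k$. The law of $M$ can be chosen separately for each class, which proves (c).

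If every $v_k$ is affine, then (2) is a point. Conversely, slack places $m_k$ in the relative interior of $\mathcal P(x_k)$. If the two envelopes agree at $m_k$, their supporting affine functions satisfy $\ell_1\le v_k\le\ell_2$ and $\ell_1(m_k)=\ell_2(m_k)$. A nonnegative affine function that vanishes at a relative interior point vanishes identically. So $v_k=\ell_1$. ∎

## D Width of the Sharp Bounds

### D.1 Proof of Theorem 4

**Upper bound.** This is the standard bound for importance sampling with the observed policy. The claim is trivial if $\varepsilon H>1$. Otherwise, consider the expected return weighted by $\prod_h\pi_e(a_h\mid\cdot)/\pi_{b,h}(a_h\mid s_h)$. Within type $x$, it equals the expected return under $\pi_e$ weighted by $\prod_h\pi_x(a_h\mid s_h)/\pi_{b,h}(a_h\mid s_h)$. This last weight lies in $[\Gamma^{-H},\Gamma^H]$. So the error is at most $H(\Gamma^H-1)\le2\varepsilon H^2$.

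**Lower bound.** Use the models $\Lambda_t$ of Section 6 with $q=1/(2H)$. Give reward $1$ at the state $+$ and zero elsewhere. For $0\le t\le1/2$ we have $|b_\pm-\frac12|\le t$. The odds of either action are therefore at most
$$\frac{1+t/H}{1-t/H}\le1+\frac{3t}H.$$
So $\Lambda_t$ satisfies the odds-ratio model for $0\le t\le t_*:=\min\{1/2,\varepsilon H/3\}$.

Put $\sigma=1+t$. Under $\pi_e$, only the type $+$ earns reward. It terminates at each step with probability
$$p=\frac{qb_+}{(1-q)/2+qb_+}=\frac q{(1-q)\sigma+q}\in\Big[\frac1{3H},\frac1{2H}\Big].$$
Hence $V(\Lambda_t)=\frac\sigma2\sum_{j=0}^{H-1}\big(1-(1-p)^j\big)$. Since $\sigma\,dp/d\sigma=-p(1-p)$,
$$\frac d{dt}V(\Lambda_t)=\frac12\sum_{j=0}^{H-1}\big(1-(1-p)^j(1+jp)\big)=\frac12\sum_{j=0}^{H-1}\mathbb P\big(\mathrm{Bin}(j+1,p)\ge2\big).$$
The $j$th probability is at least $\binom{j+1}2p^2(1-p)^{j-1}\ge\binom{j+1}2/(18H^2)$. The binomial coefficients sum to $\binom{H+1}3\ge H^3/8$. So the derivative is at least $H/288$, and
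$$V(\Lambda_{t_*})-V(\Lambda_0)\ge\tfrac1{864}\min\{H,\varepsilon H^2\}.$$
These two models generate the same data. Every estimator errs by at least half of this gap on one of them. ∎

### D.2 Proof of Theorem 5

We use a standard limit for rare exits [Keilson, 1979], and include its proof.

**Lemma 11 (Rare Exits).** *Let $y_H$ be chains whose weights between live states converge to an irreducible chain with stationary distribution $d$. Suppose that $Hy_H(z)\to\beta_z$ for each exit $z$, and put $\beta=\sum_zd(s_z)\beta_z$. Let $\tau$ be the step at which the exit is taken. If $\theta\ge0$ and $\theta+\beta>0$, then from every live state,*
$$\mathbb E\big[\exp(-\theta(\tau-1)/H)\,\mathbb 1\{Z=z\}\big]\to\frac{d(s_z)\beta_z}{\theta+\beta}.$$

*Proof.* Write the transition matrix between live states as $(I-\operatorname{diag}(k_H)/H)T_H$, where $T_H$ is stochastic. The stationary distribution $d_H$ of $T_H$ converges to $d$, and $\langle d_H,k_H\rangle\to\beta$. The vector $\varphi_H$ of the expectations above satisfies
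$$\varphi_H=y_H(z)\mathbb 1_{s_z}+\exp(-\theta/H)\,(I-\operatorname{diag}(k_H)/H)\,T_H\varphi_H.$$
Every limit point of $\varphi_H$ is harmonic for the limiting chain, so it is a constant $\varphi$. Take the inner product of the equation with $Hd_H$ and pass to the limit. This gives $(\theta+\beta)\varphi=d(s_z)\beta_z$. ∎

**The sensitivity constraint disappears.** Apply Lemma 11 to $x_H$ with $\theta=0$. The exit law from every live state converges to $m_\infty$, which has full support. Hence $g_m(s)\to1$ uniformly in $m$. So the live weights and the behavior policy of $x_H^m$ converge to those of $x_\infty$, uniformly in $m$. Since $\Gamma>1$, the polytope $\mathcal P(x_H)$ is the whole simplex for large $H$.

**Convergence of values.** Let $m^H\to m$, and run $\pi_e$ in the MDP of $x_H^{m^H}$. Lemma 11 applies with $d=d^e$ and
$$\beta_z=\frac{\pi_e(a_z\mid s_z)}{\pi_{x_\infty}(a_z\mid s_z)}\cdot\frac{\lambda_zm(z)}{m_\infty(z)},\qquad\text{so that}\qquad d^e(s_z)\beta_z=\kappa_zm(z).$$
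By the continuity theorem for Laplace transforms, the law of $\tau/H$ on $\{Z=z\}$ converges vaguely to the measure with density $\kappa_zm(z)\exp(-t\langle\kappa,m\rangle)$. The return is $r_Z(H-\tau)_+$, so $v(x_H^{m^H})/H\to F(m)$.

By compactness, $v(x_H^m)/H\to F(m)$ uniformly in $m$. The envelopes therefore converge uniformly too. The envelopes of $F$ are continuous at the interior point $m_\infty$, and Theorem 3(c) gives the stated limits.

**The linear program.** The function $F$ is linear on each slice $\{m:\langle\kappa,m\rangle=y\}$ of the simplex. Extreme points of a slice have at most two nonzero coordinates. So the envelopes are unchanged if $M$ is restricted to the one-dimensional faces of the simplex. A similar reduction to pairs appears in Rayo and Segal [2010].

Place a grid of mesh at most $\xi$ on each such face, including its endpoints. Splitting a point between its two neighboring grid points preserves the mean. It changes the expectation of $F$ by $O(\xi(1+\|\kappa\|_\infty)^2)$. Optimizing over nonnegative weights on the grid with mean $m_\infty$ is the required program. ∎

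## E Sample Complexity, Proof of Theorem 6

**Concentration.** Theorem 3(a) and the strong Markov property give
$$\mathbb E\Phi_j=\sum_kw_kt_k^j,\qquad\mathbb E[\Phi_jY_j]=\sum_kw_kt_k^jd_k.$$
Algorithm 1 uses fewer than $3K$ statistics, all determined by the first $2KL$ steps. Each has $\ell_1$ norm at most one and dimension at most $S^2A$. By Cauchy–Schwarz, its sample mean has expected $\ell_1$ error at most $\sqrt{S^2A/n}$. By McDiarmid's inequality and a union bound, all these errors are at most $\eta$ with probability at least $1-\delta$. We work on this event.

**Locating the atoms.** The fitted moments are within $2\eta$ of the true ones. The polynomial $\prod_{l\ne k}(t-t_l)\prod_l(t-\hat t_l)$ has degree at most $2K-1$, and its coefficients have $\ell_1$ norm at most $2^{2K-1}$. Integrating it against the true and fitted distributions gives
$$w_k\Delta^{K-1}\prod_l|t_k-\hat t_l|\le4^K\eta.\tag{8}$$
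By the condition on $\eta$, each $t_k$ has a fitted atom within $\Delta/4$. These atoms are distinct, so we can label them with $|t_k-\hat t_k|\le\Delta/4$. The fitted atoms are then $\Delta/2$-separated, and (8) gives
$$w_k|t_k-\hat t_k|\le8^K\Delta^{2-2K}\eta.$$

**Estimating the classes.** The coefficients of $\hat f_k$ have $\ell_1$ norm at most $(4/\Delta)^{K-1}$. Its Lipschitz constant on $[0,1]$ is at most $K(2/\Delta)^{K-1}$, and $\hat f_k(\hat t_l)=\mathbb 1\{k=l\}$. Taking a positive part cannot increase the distance to a nonnegative vector. Therefore
$$\|\hat W_k-w_kd_k\|_1\le(4/\Delta)^{K-1}\eta+\sum_lw_l\,|\hat f_k(t_l)-\hat f_k(\hat t_l)|\le\rho:=K^216^K\Delta^{3-3K}\eta.\tag{9}$$

**Part (a).** By (9), $|\hat w_k-w_k|\le\rho$. Nonnegative vectors $u\ne0$ and $u'$ satisfy
$$\|u\|_1\,\Big\|\frac u{\|u\|_1}-\frac{u'}{\|u'\|_1}\Big\|_1\le2\|u-u'\|_1,$$
with any distribution in place of the second fraction if $u'=0$. Applying this to each live pair $(s,a)$ gives
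$$w_k\sum_{s,a}d_k(s,a)\,\mathrm{TV}\big(\mathbb P_{x_k}(\cdot\mid s,a),\mathbb P_{\hat x_k}(\cdot\mid s,a)\big)\le\rho.$$
Couple the runs of $\pi_e$ in the two MDPs until their first disagreement. They disagree with probability at most $CH\rho/w_k$. So $w_k|v(\hat x_k)-v(x_k)|\le CH^2\rho$. The total error is at most $K(H+CH^2)\rho\le2KCH^2\rho$, as claimed. Appendix C shows that a class without exits contains only one type.

**Part (b).** Since $L\ge D+1$, every edge of $x_k$ out of a live state has positive mass under $d_k$. By (9), thresholding recovers exactly these edges with probability tending to one. Let $\zeta=O_P(n^{-1/2})$ bound the errors in $\hat w_k$, in $\hat x_k$ and in the limits $\underline\pi,\overline\pi$.

On a fixed support, the exit law and the coefficients defining $\mathcal P(x)$ are locally Lipschitz in these quantities. In particular, the exit law $\hat m_k$ of $\hat x_k$ is within $O(\zeta)$ of $m_k$. Given a random $M\in\mathcal P(x_k)$ with mean $m_k$, define
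$$\hat M=(1-c\zeta)M+c\zeta m_k+(\hat m_k-m_k).$$
Its mean is $\hat m_k$. Every nontrivial constraint, including $m(z)\ge0$, holds strictly at $m_k$. Mixing with $m_k$ therefore creates a margin proportional to $c\zeta$. The remaining perturbations are $O(\zeta)$, with a constant independent of $c$. For a large constant $c$ and small $\zeta$, the point $\hat M$ lies in the estimated polytope.

The values $g_m(s)$ are bounded below, uniformly in $m$, by the probability of reaching $s_0$ from $s$. Action probabilities are bounded below as well. So the transition kernels of $\hat x_k^{\hat M}$ and $x_k^M$ differ by $O(\zeta)$, and their values differ by $O(H^2\zeta)$ for every policy. The same argument applies with the true and estimated quantities exchanged. Both envelopes are therefore estimated to within $O_P(n^{-1/2})$. ∎

## F Policy Improvement, Proof of Theorem 7

For a type $x$, let $V_x$ and $Q_x$ denote success probabilities under its behavior policy.

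**Part (a).** Suppose that all $\pi_k^\pm$ satisfy the limits. Split class $k$ into the two transforms of $x_k$ whose exit laws are $m_k$ conditioned on the outcome, with weights $V_k(s_0)$ and $1-V_k(s_0)$. Their behavior policies are $\pi_k^+$ and $\pi_k^-$. The resulting model is compatible by Theorem 3(b). In the first type, the behavior policy already succeeds almost surely. The second type has no exit to $+$, so every policy fails. Hence no policy beats the behavior policy.

Conversely, suppose that no policy beats the behavior policy in a compatible model $\Lambda'$. For almost every type, $Q_x(s,a)\le V_x(s)$ at every reachable live state. Otherwise, a deviation at the first visit to some state would help on a set of types of positive measure. Since $V_x(s)$ is an average of the $Q_x(s,a)$ with positive weights, we get $Q_x(s,a)=V_x(s)$.

Let $\omega$ be a walk from $s_0$ to $s$ with $x_k(\omega)>0$. Since $\Lambda'_k$ has the trajectory law of $x_k$,
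$$\pi_k^+(a\mid s)=\frac{\int x(\omega)\,\pi_x(a\mid s)\,Q_x(s,a)\,d\Lambda'_k}{\int x(\omega)\,V_x(s)\,d\Lambda'_k}=\frac{\int x(\omega)\,V_x(s)\,\pi_x(a\mid s)\,d\Lambda'_k}{\int x(\omega)\,V_x(s)\,d\Lambda'_k}.$$
This is a weighted average of numbers within the limits. Replacing $V_x$ and $Q_x$ by $1-V_x$ and $1-Q_x$ handles $\pi_k^-$.

**Part (b).** Drop the class index, and write $\pi$ for the observed policy. The odds of $\pi^+(a\mid s)$ divided by the odds of $\pi(a\mid s)$ equal $Q(s,a)/Q(s,a')$. For $\pi^-$, this ratio is $(1-Q(s,a))/(1-Q(s,a'))$. So the limits hold exactly when $\Gamma\ge\Gamma^*$.

It remains to evaluate the deviation. It changes one decision, so the one-step bounds of Tan [2006] apply, as follows. In any compatible model, let $\mathbb E_s$ average over the type conditional on the trajectory visiting $s$. By Theorem 3, complete episodes follow the pooled chain. Hence
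$$\mathbb E_sV_x(s)=V(s),\qquad\mathbb E_s\pi_x(a\mid s)=\pi(a\mid s),\qquad\mathbb E_s[\pi_x(a\mid s)Q_x(s,a)]=\pi(a\mid s)Q(s,a).$$
The odds-ratio model gives
$$\pi(a\mid s)+\frac{\pi(a'\mid s)}\Gamma\ \le\ \frac{\pi(a\mid s)}{\pi_x(a\mid s)}\ \le\ \pi(a\mid s)+\Gamma\pi(a'\mid s).$$
Use the left inequality to bound $\mathbb E_sQ_x(s,a)$ from below, and the right one to bound $\mathbb E_s[1-Q_x(s,a)]$ from above. Since $V(s)=\pi(a\mid s)Q(s,a)+\pi(a'\mid s)Q(s,a')$, we obtain
$$\mathbb E_s[Q_x(s,a)-V_x(s)]\ge\pi(a'\mid s)\max\Big\{\frac{Q(s,a)}\Gamma-Q(s,a'),\ \ 1-Q(s,a')-\Gamma\big(1-Q(s,a)\big)\Big\}.$$
The gain from the deviation is the left side times the probability of visiting $s$. That probability and the right side are the same in every compatible model. Both are positive at a maximizer when $\Gamma<\Gamma^*$. ∎
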